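# When Is Ex-post Individual Rationality Free? Bayesian Persuasion Beyond Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signaling scheme is ex-post individually rational (ex-post IR) if it never leaves the sender worse off than silence would. Zhang, Zheng, Paes Leme and Wu asked when this requirement costs the sender nothing at any prior, and gave a characterization for two states. We answer the question for every finite state space in their model, where actions are finite, the sender ranks them in the same order in all states, and ties are broken in his favor. First, the requirement is free if and only if the sender's optimal ex-post IR utility is continuous in the prior. Second, if the receiver's payoff comparisons depend on $r$ linear statistics of her belief, the largest cost is attained at a prior supported on at most $(r+1)^2$ states, and this number is sharp. Third, the largest cost can be computed in time $N^{O((r+1)^2)}$ on inputs of length $N$. The quadratic exponent is optimal under the Exponential Time Hypothesis, even when $r$ is replaced by the number of states. With no bound on $r$, deciding whether the requirement is free is coNP-complete.

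## 1 Introduction

Bayesian persuasion [Kamenica and Gentzkow, 2011] assumes that the sender carries out the disclosure policy he has announced. This is hard to believe when the policy sometimes tells him to send a message that hurts him. Zhang et al. [2023] therefore proposed the *ex-post IR* constraint: whatever state and signal are realized, the sender must do at least as well as he would have done without communicating. Their central question is when the constraint is free. Their leading example already suggests a general answer.

**Example 1.1 (Lending; Zhang et al., 2023).** A lender believes that a borrower will repay with probability $x$. She refuses a loan if $x<0.3$, makes a small loan if $0.3\le x<1$, and makes a large loan if $x=1$. The agency advising her earns $0$, $1$ and $10$ from these decisions. Without the constraint, the agency reveals everything and earns $10x$. With the constraint, it still earns $10x$ when $x<0.3$. When $x\ge 0.3$ it may not cause a refusal, and it earns only $1+9(x-0.3)/0.7$.

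The constrained utility in this example drops from $3$ to $1$ as the prior reaches $0.3$. If the small loan paid the agency $3$, the drop would disappear, and so would the cost of the constraint at every prior. We show that in every finite game of this model, the constraint is costly exactly when such a discontinuity is present.

For two states, Zhang et al. [2023, Theorem 4.1] characterize the absence of a cost by the concavity of a *smoothed quasiconcave closure*, and they obtain an $O(n\log n)$ test for $n$ actions. They note that their method does not reach larger state spaces, where they treat particular families such as trading games and credence goods. We know of no earlier characterization for three or more states. Working in their model (Section 2), we prove three kinds of results.

1. **A characterization for every finite state space.** The constraint is free at all priors if and only if the optimal ex-post IR utility is continuous in the prior (Theorem 4.1). The statement is quantitative. If the actions give the sender $L\ge3$ distinct payoff vectors and the largest jump is $J$, then the largest cost lies between $J$ and $(L-2)J$. The factor $L-2$ is optimal.

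2. **A sharp bound on the priors that matter.** Suppose that the receiver's payoff comparisons depend on $r$ linear statistics of her belief. Then some prior with at most $(r+1)^2$ states in its support attains the largest cost. For every $r\ge1$, this number cannot be lowered (Theorem 4.5). For instance, if the receiver's utility is affine in a real-valued state, priors on four states decide the question.

3. **The complexity of the question.**
   - The largest cost is computable in time $N^{O((r+1)^2)}$, where $N$ is the input length (Theorem 5.1). This is polynomial if $r$, the number of states, or the number of actions is fixed.
   - In general, deciding whether the constraint is free is coNP-complete. With sender payoffs in $[0,1]$, it is NP-hard even to distinguish no cost from a cost close to $1$ (Theorem 5.2).
   - Under the Exponential Time Hypothesis (ETH), games with $d$ states admit no test running in time $f(d)N^{o(d^2)}$ (Theorem 5.3).

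Section 2 sets up the model, and Section 3 describes the constrained utility by a family of linear programs. Section 4 contains the structural results and Section 5 the computational ones. The appendices discuss related work and give all remaining proofs.

## 2 Model

A game consists of a set $\Theta$ of $d$ states, a set $A=\{a_1,\dots,a_n\}$ of actions, a sender utility $v$ and a receiver utility $u$. Write $v_i=v(a_i,\cdot)$ and $u_i=u(a_i,\cdot)$ for the payoff vectors in $\mathbb R^\Theta$, and $\Delta$ for the set of beliefs. Every action is a best response to some belief, since other actions can be deleted. Throughout, we keep the standing assumption of Zhang et al. [2023].

**Assumption 2.1.** $v_1\ge v_2\ge\dots\ge v_n$ coordinatewise.

The sender's payoffs may depend on the state, and only his ranking of the actions is fixed. Let $L$ be the number of distinct vectors among $v_1,\dots,v_n$.

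Let $R_k\subseteq\Delta$ be the polytope of beliefs at which $a_k$ is a best response, and let $D_k=R_1\cup\dots\cup R_k$. Ties are broken in the sender's favor: at belief $\mu$ the receiver plays $a_{k(\mu)}$, where $k(\mu)=\min\{k:\mu\in R_k\}$. The sender then expects $\hat v(\mu)=v_{k(\mu)}\cdot\mu$.

Given a common prior $\mu\in\Delta$, which need not have full support, the sender commits to a signaling scheme. The receiver sees the signal, updates by Bayes' rule and acts. The sender's optimal utility $V(\mu)$ is the concave closure of $\hat v$ at $\mu$ [Kamenica and Gentzkow, 2011]. We call $a_{k(\mu)}$ the *default action* at $\mu$.

**Definition 2.2 (Ex-post IR).** Let $E_k=\{(a,\theta):v(a,\theta)\ge v(a_k,\theta)\}$. A scheme is ex-post IR at the prior $\mu$ if the realized action and state lie in $E_{k(\mu)}$ with probability one. Let $W(\mu)$ be the sender's optimal utility over such schemes.

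One could instead require each induced action to be at least as good as the default in *every* state. All our statements and proofs hold unchanged for that version of $E_k$.

**Definition 2.3 (Gap).** The gap at $\mu$ is $V(\mu)-W(\mu)$. The gap of the game is
$$G=\sup_{\mu\in\Delta}\,\big(V(\mu)-W(\mu)\big).$$
The game has *no gap* if $G=0$, that is, if at every prior some optimal scheme is ex-post IR.

## 3 Warmup: one linear program for each default action

An *outcome* is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of vectors in $\mathbb R_+^\Theta$ with total mass one, where $\pi_i(\theta)$ is the probability of $(a_i,\theta)$. Its marginal is $\mu_\pi=\sum_i\pi_i$, and its value is $v(\pi)=\sum_i v_i\cdot\pi_i$. It is *obedient* if $(u_i-u_j)\cdot\pi_i\ge0$ for all $i,j$.

Zhang et al. [2023] observed that $W(\mu)$ is the value of a linear program. We let the default action in this program vary independently of the prior:
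$$V_k(\mu)=\max\{v(\pi):\ \pi\text{ is obedient},\ \mu_\pi=\mu,\ \operatorname{supp}\pi\subseteq E_k\},$$
with $V_k(\mu)=-\infty$ if the program is infeasible.

**Lemma 3.1.**

1. $V_k$ is finite, concave and continuous on a polytope containing $D_k$.
2. $V_1\le V_2\le\dots\le V_n=V$, and $W(\mu)=V_{k(\mu)}(\mu)$ for all $\mu$.
3. On $D_k$ we have $\hat v\le W\le V_k\le V$.

*Proof.* The value of a bounded linear program is concave and piecewise linear in its right-hand side, on the polyhedron where the program is feasible. For $\mu\in D_k$, always recommending $a_{k(\mu)}$ is feasible. This proves (1).

The sets $E_k$ increase with $k$, and $E_n=A\times\Theta$. Every scheme induces an obedient outcome. Conversely, implement an obedient outcome by recommending actions. The receiver either obeys or switches to a best response of smaller index. By Assumption 2.1, a switch does not lower the sender's payoff and does not leave $E_k$. This proves (2).

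Statement (3) follows because silence is ex-post IR and $k(\mu)\le k$ on $D_k$. ∎

So $W$ is pieced together from continuous concave functions. It can be discontinuous only where the default action changes.

## 4 The cost of the ex-post IR constraint

Section 4.1 shows that the discontinuities of $W$ determine whether there is a gap. Section 4.2 bounds the number of states needed to exhibit one.

### 4.1 Geometric characterization for any finite number of states

Define the *largest jump* of $W$ by
$$J=\sup_{\mu\in\Delta}\ \limsup_{\nu\to\mu}\,|W(\nu)-W(\mu)|.$$

**Theorem 4.1.** For every finite game satisfying Assumption 2.1, the following are equivalent.

- (a) The game has no gap.
- (b) $W$ is continuous on $\Delta$.
- (c) $V_j=V_k$ on $R_j\cap R_k$ for all $j,k$.

Moreover, $G=J=0$ if $L\le2$, and for $L\ge3$,
$$J\ \le\ G\ \le\ (L-2)\,J.$$
For every $L\ge3$, the factor $L-2$ cannot be replaced by a smaller constant.

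Condition (c) concerns only priors at which the receiver is indifferent. It says that the sender's constrained utility there does not depend on which of the tied actions is treated as the default. In Example 1.1 it fails at $x=0.3$, and $G=J=2$.

The main content of the theorem is that continuity suffices, with no condition on slopes. The reason is the following maximum principle.

**Lemma 4.2.** If the maximum of $V-V_k$ over $D_k$ is positive, then it is attained at a limit of beliefs outside $D_k$.

Wherever persuasion is useful, $V$ is affine along some segment. The difference $V-V_k$ is convex along that segment, so a maximizer can be moved until it reaches the edge of $D_k$. Beyond the edge, the default action is worse for the sender and the constraint is weaker. Crossing the edge accounts for at most $J$ of the gap, and we then repeat the argument with the new default. The proofs are in Appendix B.1.

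**Remark 4.3 (Comparison with the two-state criterion).** The smoothed quasiconcave closure of Zhang et al. [2023] interpolates the quasiconcave closure of $\hat v$ linearly between its discontinuities and the endpoints of $[0,1]$. Their criterion needs a restriction on the sender's payoffs, such as state independence, which Theorem 4.1 does not need.

To see this, add $100$ to the agency's payoff in Example 1.1 whenever the borrower does not repay. Gaps and jumps are unchanged. The quasiconcave closure becomes $\max\{100-100x,\,71\}$ on $[0,0.3]$ and $\max\{101-100x,\,10\}$ on $[0.3,1]$. This function is continuous, so its smoothed version is affine, although the game has a gap.

### 4.2 Priors with small support suffice

Let $S\subseteq\mathbb R^\Theta$ be the span of the all-ones vector and the differences $u_i-u_j$. The *rank* of the game is $r=\dim S-1$. It counts the linear statistics of a belief that determine all of the receiver's payoff comparisons. Always $r\le\min\{d,n\}-1$. If the states are real numbers and $u$ is affine in the state, then $r\le1$ however many states there are. The rank does not involve $v$.

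Let $\Pi_k$ be the polytope of obedient outcomes $\pi$ with $\mu_\pi\in R_k$. The prior is a variable in this polytope. A *test* is a pair $(a_k,\pi)$ in which $\pi$ is a vertex of $\Pi_k$, and its *excess* is $v(\pi)-V_k(\mu_\pi)$. There are finitely many tests, and the set of tests depends only on $u$.

**Lemma 4.4.**

1. The excess of a test $(a_k,\pi)$ is at most the gap at $\mu_\pi$.
2. For every prior $\mu$, some test with $\operatorname{supp}\mu_\pi\subseteq\operatorname{supp}\mu$ has excess at least the gap at $\mu$.
3. In every test, $\pi$ uses at most $r+1$ actions, and it uses each of them in at most $r+1$ states.

In particular, $G$ is the largest excess of a test.

**Theorem 4.5.** In every finite game of rank $r$ satisfying Assumption 2.1, the gap $G$ is attained at a prior supported on at most $(r+1)^2$ states. Conversely, for every $r\ge1$ there is such a game with exactly $(r+1)^2$ states in which $G>0$ and every prior with a positive gap has full support.

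The upper bound is immediate from Lemma 4.4. For the lower bound, we build a game in which violating ex-post IR pays only if the sender induces $r+1$ different actions, each from its own group of $r+1$ states. The sender's payoffs in that game depend on the state. See Appendix B.2.

## 5 The complexity of detecting a gap

In this section a game is given by its two rational payoff matrices, of total bit length $N$, and it satisfies Assumption 2.1. The gap at one prior is the difference of two linear programs. The difficulty lies in handling all priors.

**Theorem 5.1.** In a game of rank $r$, the gap $G$ and a prior attaining it can be computed exactly in time $N^{O((r+1)^2)}$. In particular, time $N^{O(\min\{d,n\}^2)}$ suffices.

The algorithm lists all tests. For two states it is slower than the $O(n\log n)$ test of Zhang et al. [2023], but it applies to every game and also returns the size of the gap. The next two results show that its dependence on $r$ is unavoidable under standard assumptions.

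**Theorem 5.2.** Deciding whether a game has no gap is coNP-complete. For every fixed rational $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $G=0$ from $G\ge1-2\varepsilon$. This holds even if the sender's payoffs are state independent and lie in $\{0,\varepsilon,1\}$, and every action is the unique best response to some belief.

**Theorem 5.3.** Unless ETH fails, there is no computable $f$ and no algorithm that decides in time $f(d)N^{o(d^2)}$ whether a game with $d$ states has no gap. This holds even if the sender's payoffs are state independent and take three values.

Since $r\le d-1$, Theorem 5.3 matches the order of the exponent in Theorem 5.1 for both the rank and the number of states.

To prove it, we encode a clique of size $q^2$ using $10q+1$ states. One posterior can hold a list of $q$ vertices in $O(q)$ coordinates. We choose the encoding so that three of these coordinates already identify the list. Different posteriors can then share all the other coordinates, and $O(q)$ states hold $2q$ lists at once. Any defect in the proposed clique lets the sender absorb an unfavorable state into a favorable signal. For a true clique, he does better by revealing that state, which violates ex-post IR. Unlike the construction for Theorem 5.2, this one uses actions that are optimal only on lower-dimensional sets of beliefs, as the large loan is in Example 1.1. The proofs are in Appendix C.

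## 6 Conclusion

In a finite game where the sender's ranking of actions is state independent, ex-post IR is free exactly when the constrained utility is continuous in the prior. The largest cost is attained on at most $(r+1)^2$ states and can be found in polynomial time for fixed rank $r$. Under ETH, the quadratic exponent is optimal in both the rank and the number of states. We have not determined the optimal exponent in terms of the number of actions.

## A Related literature

The model, the question, the lending example and the linear program for a fixed prior are due to Zhang et al. [2023]. Other work asks when the commitment payoff survives different credibility requirements. These include an observable distribution of messages [Lin and Liu, 2024], selective disclosure of experiments [Arieli and Stewart, 2025; Dai et al., 2026], and mediation with evidence [Whitmeyer and Zhang, 2026]. Lipnowski and Ravid [2020] describe the value of cheap talk by the quasiconcave closure when the sender's payoffs are state independent.

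The result closest in spirit to Theorem 4.1 is that of Lipnowski [2020]: in a finite game, cheap talk attains the persuasion value if $\hat v$ is continuous. Our condition concerns the constrained value $W$, is also necessary, and often holds when $\hat v$ is a step function. Babichenko et al. [2021] and Doval and Skreta [2024] study persuasion under given constraints on posteriors and bound the number of signals needed at a fixed prior. In our problem the constraint changes with the prior, and we bound the support of the worst prior.

Several of our tools have known antecedents.

- Lemma 4.2 uses the standard fact that a concave closure is affine in some direction wherever it exceeds the original function. The same fact underlies the obstacle problem of Oberman [2007].
- Lemma 4.4 applies twice the usual perturbation argument for extreme points under moment constraints; see Winkler [1988].
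- Theorem 5.2 is modeled on the hardness of polytope containment [Freund and Orlin, 1985].
- Encoding graph vertices as vertices of polygons is a standard route to lower bounds in terms of dimension [Knauer et al., 2015]. Froese et al. [2025] give recent parameterized lower bounds for containment problems.
- The polytope in Lemma C.1 is a deformed product of polygons whose vertices all survive in a planar projection. This idea is from Amenta and Ziegler [1999] and the work they survey. Our coordinates use the folding identity for the square function, as in Yarotsky [2017].

## B Missing proofs from Section 4

### B.1 Missing proofs from Section 4.1

**Proof of Lemma 4.2.** The function $V-V_k$ is continuous on the compact set $D_k$. Among its maximizers, choose one, $x$, of largest Euclidean norm. Suppose that $D_k$ contains a neighborhood of $x$ in $\Delta$.

We have $V(x)>V_k(x)\ge\hat v(x)$. So an optimal scheme at $x$ with finitely many signals induces some posterior $y\ne x$, with probability $\lambda\in(0,1)$. Let $y'$ be the conditional average of the other posteriors. Then $x=\lambda y+(1-\lambda)y'$ and
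$$V(x)\le\lambda V(y)+(1-\lambda)V(y').$$
Since $V$ is concave, it is affine on the segment $[y,y']$.

Choose $h\ne0$ such that $[x-h,x+h]$ lies in both $[y,y']$ and $D_k$. On this segment $V-V_k$ is convex and is maximized at the midpoint, so it is constant. Thus $x+h$ and $x-h$ are both maximizers. One of them has larger norm than $x$, a contradiction. ∎

**Proof of Theorem 4.1.**

*The bounds.* Since $V$ is continuous and $V-G\le W\le V$, we have $J\le G$.

By Assumption 2.1, actions with the same sender payoff vector form $L$ consecutive blocks. Let $k_1<\dots<k_L=n$ be the last indices of the blocks. The function $V_k$ depends only on the block of $k$. Put
$$M_l=\max_{D_{k_l}}\,(V-V_{k_l}).$$
If $k(\mu)$ is in block $l$, then $\mu\in D_{k_l}$ and $W(\mu)=V_{k_l}(\mu)$. Hence $G\le\max_l M_l$.

We have $M_L=0$ because $V_n=V$. We also have $M_1=0$, because on $D_{k_1}$ silence gives the sender his highest payoff in every state. This settles the case $L\le2$.

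Now let $1<l<L$ and suppose $M_l>0$. By Lemma 4.2, $M_l$ is attained at a point $x=\lim_t\nu_t$ with $\nu_t\notin D_{k_l}$. Passing to a subsequence, we may assume that $k(\nu_t)$ is a fixed index $j$. It lies in a block $l'>l$. Since $R_j$ is closed, $x\in R_j\subseteq D_{k_{l'}}$, and
$$W(\nu_t)=V_j(\nu_t)\longrightarrow V_j(x).$$
Also $W(x)\le V_{k_l}(x)$ by Lemma 3.1. Therefore $V_j(x)-V_{k_l}(x)\le V_j(x)-W(x)\le J$, and
$$M_l=\big(V(x)-V_j(x)\big)+\big(V_j(x)-V_{k_l}(x)\big)\le M_{l'}+J.$$
Downward induction gives $M_l\le(L-l)J$ for all $l\ge2$. Hence $G\le(L-2)J$.

*The equivalences.* The bounds show that (b) implies (a). If (a) holds, Lemma 3.1(3) gives $V_k=V$ on every $R_k$, which implies (c). If (c) holds, then $W=V_k$ on all of $R_k$. So $W$ is continuous on each of finitely many closed sets covering $\Delta$, and (b) follows.

*Optimality of the factor.* Take two states and $n=L$ actions, and identify beliefs with $x\in[0,1]$. For small $\eta>0$, let $x_1=1$ and $x_k=(n-k)\eta$ for $k\ge2$. Choose $u$ so that $R_1=\{1\}$ and $R_k=[x_k,x_{k-1}]$ for $k\ge2$. The sender's payoffs are state independent, with $v(a_1)=1$ and $v(a_k)=(n-k)\eta^2$ for $k\ge2$.

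Fix $k\ge2$ and $x\ge x_k$. If all posteriors lie in $[x_k,1]$, the largest possible probability of the posterior $1$ is $(x-x_k)/(1-x_k)$. Hence
$$0\le V_k(x)-\frac{x-x_k}{1-x_k}\le n\eta^2.$$
The gap at $x_2$ is therefore at least $(n-2)\eta-n\eta^2$. The function $W$ can jump only at $x_2,\dots,x_{n-1}$, and each jump is at most $\eta/(1-n\eta)+n\eta^2$. So $G/J\to L-2$ as $\eta\to0$. ∎

### B.2 Missing proofs from Section 4.2

**Proof of Lemma 4.4.** (1) We have $v(\pi)\le V(\mu_\pi)$. Since $\mu_\pi\in R_k$, we also have $V_k(\mu_\pi)\ge W(\mu_\pi)$.

(2) Let $k=k(\mu)$, and let $\pi^*$ be an optimal unconstrained outcome at $\mu$. Then $\pi^*\in\Pi_k$. The function $\pi\mapsto v(\pi)-V_k(\mu_\pi)$ is convex on $\Pi_k$, and its value at $\pi^*$ is the gap at $\mu$. Write $\pi^*$ as a convex combination of vertices with positive weights. One of these vertices has excess at least that gap, and its support is contained in the support of $\pi^*$.

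(3) Apart from nonnegativity, the constraints defining $\Pi_k$ involve only inner products of the vectors $\pi_i$ with members of $S$. Recall that $\dim S=r+1$.

If some $\pi_i$ has more than $r+1$ positive entries, there is a nonzero $\xi\perp S$ supported on them. Replacing $\pi_i$ by $\pi_i\pm\eta\xi$ keeps us in $\Pi_k$ for small $\eta$. So $\pi$ is not a vertex.

If more than $r+1$ of the $\pi_i$ are nonzero, there are coefficients $c_i$ on these indices, not all zero, with $\sum_i c_i\pi_i\perp S$. For small $\eta$, the tuples $\big((1\pm\eta c_i)\pi_i\big)_i$ are nonnegative and obedient. Their marginals have the same inner products with $S$ as $\mu_\pi$, so they have mass one and lie in $R_k$. Again $\pi$ is not a vertex. ∎

The next lemma builds a receiver with prescribed best-response regions. We use it again in Appendix C. Affine functions on $\Delta$ are identified with vectors in $\mathbb R^\Theta$.

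**Lemma B.1.** Let $Q_l=\{\mu\in\Delta:h\cdot\mu\le0\text{ for all }h\in\mathcal H_l\}$ be finitely many nonempty polytopes, with each $\mathcal H_l$ finite. Suppose that vectors $\ell_l$ and a number $\gamma>0$ satisfy
$$\ell_l\cdot\mu\ge\ell_{l'}\cdot\mu+\gamma\qquad\text{for all }\mu\in Q_l\text{ and }l'\ne l.$$
Scale each $h$ so that $\|h\|_\infty\le\gamma$. Give the receiver an action with payoff vector $\ell_l$ for each $l$, and a *guard* action with payoff vector $\ell_l+h$ for each $l$ and $h\in\mathcal H_l$.

1. The best-response region of $\ell_l$ is exactly $Q_l$.
2. For $\mathcal F\subseteq\mathcal H_l$, add an action whose payoff vector is the average of $\ell_l$ and the vectors $\ell_l+h$, $h\in\mathcal F$. Its region is $\{\mu\in Q_l:h\cdot\mu=0\text{ for all }h\in\mathcal F\}$, and no other region changes.

*Proof.* Outside $Q_l$, one of the guards of $\ell_l$ is strictly better than $\ell_l$. On $Q_l$, none of its own guards is better, and for $l'\ne l$ both $\ell_{l'}$ and its guards yield at most $\ell_{l'}\cdot\mu+\gamma\le\ell_l\cdot\mu$. This proves (1).

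An average of actions never yields more than the best action, and it is a best response exactly when all the averaged actions are. This proves (2). ∎

Guards that are never best responses can be found by linear programming and deleted without changing any region.

**Proof of Theorem 4.5.** By Lemma 4.4, a test of largest excess has a marginal at which the gap equals $G$. That marginal is supported on at most $(r+1)^2$ states. It remains to construct the example.

*The receiver.* Let $\Theta=\{0,\dots,r\}^2$, and let $m(\mu)\in\mathbb R^{r+1}$ be the distribution of the second coordinate under $\mu$. Let $c$ be the uniform distribution on $\{0,\dots,r\}$, and let $g_i$ be the average of $c$ and the point mass at $i$. The vectors $g_0,\dots,g_r$ are linearly independent, have full support, and average to $c$.

For $p\in\{g_0,\dots,g_r,c\}$, set
$$Q_p=\{\mu:m(\mu)=p\},\qquad \ell_p\cdot\mu=2p\cdot m(\mu)-\|p\|_2^2.$$
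On $Q_p$ we have $(\ell_p-\ell_{p'})\cdot\mu=\|p-p'\|_2^2$. So Lemma B.1 gives actions $b_0,\dots,b_r,b_c$ with these regions, together with guards. All receiver payoffs depend only on the second coordinate of the state, so the rank is at most $r$.

*The sender.* For an outcome $\pi$, let $P(\pi)$ be the probability that the action is $b_i$ where $i$ is the first coordinate of the state. There are finitely many tests, so we can fix $\delta\in(0,1)$ such that every test has either $P(\pi)=1$ or $P(\pi)\le1-\delta$. Put $K=(r+1)(r+1-\delta)>2$ and define
$$v(b_i,(i',j))=2i+\mathbf 1[i'=i]\quad(1\le i\le r),$$
$$v(b_c,\cdot)=0,\qquad v(b_0,(i',j))=-K+\mathbf 1[i'=0].$$
All guards give the sender a common constant below $-K$. We choose it so low that every test using a guard has $v(\pi)<-K$. Assumption 2.1 holds with the order $b_r,\dots,b_1,b_c,b_0$, guards.

We will use one observation. If an obedient outcome uses no guard and its marginal lies in $Q_c$, then it gives $b_0,\dots,b_r$ equal probabilities. This follows from the linear independence of the $g_i$.

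*A positive gap requires full support.* Consider a test $(a_k,\pi)$ with positive excess. The action $a_k$ is not a guard, because $V_k=V$ for guards. Always recommending $a_k$ shows that $V_k(\mu_\pi)\ge-K$, so $\pi$ uses no guard.

Suppose $a_k=b_i$ for some $i\in\{0,\dots,r\}$. Since $g_i$ is an extreme point of the convex hull of $g_0,\dots,g_r,c$, the outcome $\pi$ uses only $b_i$, and its excess is not positive. Hence $a_k=b_c$ and $V_k(\mu_\pi)\ge0$.

The outcome $\pi$ cannot use $b_c$ alone. By the observation and Lemma 4.4(3), it uses each of $b_0,\dots,b_r$ with probability $1/(r+1)$. Consequently
$$v(\pi)=\frac{r(r+1)-K}{r+1}+P(\pi)=P(\pi)-1+\delta.$$
Positive excess forces $P(\pi)=1$. Then $\mu_\pi$ is the prior $\mu^*(i,j)=g_i(j)/(r+1)$, which has full support. By Lemma 4.4(2), every prior with a positive gap has full support.

*There is a gap.* At $\mu^*$ the default action is $b_c$, and revealing the first coordinate yields $\delta$. An ex-post IR outcome uses neither guards nor $b_0$. By the observation it uses only $b_c$, and so it yields $0$. Thus $G>0$.

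Finally, the upper bound already proved shows that the rank is exactly $r$. ∎

## C Missing proofs from Section 5

### C.1 The algorithm

**Proof of Theorem 5.1.** Besides nonnegativity and the equation for total mass, $\Pi_k$ is defined by at most $n^2+n$ inequalities. A vertex with support $T$ is the unique solution, among vectors supported on $T$, of the mass equation together with $|T|-1$ of these inequalities taken as equations. By Lemma 4.4(3), $|T|\le(r+1)^2$.

Enumerate $k$, the set $T$ and the chosen inequalities. There are $(nd)^{O((r+1)^2)}$ choices. For each, solve the linear system and keep the solution if it is unique and lies in $\Pi_k$. This lists all tests, and each has bit length polynomial in $N$. One linear program computes the excess of a test. By Lemma 4.4, the largest excess is $G$, and the corresponding marginal attains it. ∎

### C.2 Hardness in general

In both reductions below, the sender's payoff is state independent and takes three values. A single action, called the *middle action*, has the middle value. There is no gap at a prior whose default has the highest value, since silence is then optimal. There is none at a prior whose default has the lowest value, since the constraint is then vacuous. So only priors whose default is the middle action need to be examined.

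**Proof of Theorem 5.2.** A test with positive excess certifies a gap, has polynomial size, and can be checked in polynomial time. So the problem is in coNP.

For hardness we reduce from Independent Set. Let the graph have vertex set $U$, and let the target size be $\kappa\ge3$. We may assume $|U|\ge2\kappa$, by adding vertices adjacent to all others. The states are $U\cup\{\omega\}$. Write $y=\mu(\omega)$ and $\mu_i=\mu(i)$. The actions are as follows.

| Action | Receiver's expected utility | Sender's payoff |
|---|---|---|
| top action | $\varepsilon/2-y$ | $1$ |
| one for each edge $ij$ | $\mu_i+\mu_j-\frac{3}{2\kappa}(1-y)$ | $1$ |
| middle action | $0$ | $\varepsilon$ |
| one for each vertex $i$ | $\mu_i-\frac1\kappa(1-y)$ | $0$ |
| bottom action | $y-\varepsilon$ | $0$ |

Each action is the unique best response to some belief. For the top, middle and bottom actions, take $y=0$, $3\varepsilon/4$ and $1$ respectively, and spread the remaining mass uniformly over $U$. For a vertex, take its point mass. For an edge, take the uniform distribution on its endpoints.

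*Suppose there is no independent set of size $\kappa$.* Let the middle action be the default at $\mu$. Then $y\le\varepsilon$, and $\mu_i\le(1-y)/\kappa$ for all $i$. A distribution whose entries are all at most $1/\kappa$ is a mixture of uniform distributions on $\kappa$-element sets. So we can split $\mu$ into posteriors that each put mass $y$ on $\omega$ and are otherwise uniform on a $\kappa$-element set.

Each such set contains an edge. The action of that edge gives the receiver $(1-y)/(2\kappa)>0$, while the middle, vertex and bottom actions give at most $0$. The sender therefore gets $1$ with certainty, and $G=0$.

*Suppose $I$ is an independent set of size $\kappa$.* Let the prior put mass $\varepsilon$ on $\omega$ and $(1-\varepsilon)/\kappa$ on each vertex of $I$.

No edge action is a best response to a belief supported on $I\cup\{\omega\}$. Indeed, one endpoint of the edge has mass zero. If $y<1$, the vertex action of the other endpoint is strictly better. If $y=1$, the bottom action is strictly better. It follows that the default is the middle action, and that an ex-post IR scheme induces only the top and middle actions.

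These two actions require $y\le\varepsilon/2$ and $y\le\varepsilon$ respectively. The posterior values of $y$ average to $\varepsilon$, so they all equal $\varepsilon$. Hence only the middle action is induced, and $W=\varepsilon$ at this prior. On the other hand, revealing whether the state is $\omega$ induces the top action with probability $1-\varepsilon$. So $G\ge1-2\varepsilon$. ∎

### C.3 The lower bound on the exponent

We first construct a polytope that stores a word of length $q$.

**Lemma C.1.** Let $B\ge4$ be even, let $q\ge1$, and let $\Sigma=\{0,\dots,B-1\}$. There is a polytope $X\subseteq[0,1]^{2q}$ defined by $qB$ inequalities, together with points $x^w$ for $w\in\Sigma^q$ and affine maps $Z,Y:X\to[0,1]$, such that:

1. $X=\operatorname{conv}\{x^w:w\in\Sigma^q\}$.
2. For every position $t$ and letter $s$, the set $X_{t,s}=\operatorname{conv}\{x^w:w_t=s\}$ is obtained from $X$ by turning two of its inequalities into equations.
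3. $Y(x^w)=Z(x^w)^2$ for all $w$, and $|Z(x^w)-Z(x^{w'})|\ge B^{-q}$ for $w\ne w'$.

The inequalities and the two maps can be computed in time polynomial in $q$ and $B$.

*Proof.* For $y\in(0,1)$ and $s\in\Sigma$, define
$$\sigma_s(y)=\begin{cases}(s+y)/B,& s\text{ even},\\ (s+1-y)/B,& s\text{ odd},\end{cases}\qquad p_s(y)=\Big(\sigma_s(y),\ \sigma_s(y)^2-\frac{y^2}{B^2}\Big).$$
The quadratic terms cancel, so $p_s$ is affine in $y$. Also $\sigma_s(y)\in(s/B,(s+1)/B)$ and $p_s(y)\in[0,1]^2$.

For fixed $y$, the points $p_0(y),\dots,p_{B-1}(y)$ lie in this order on a parabola. They are therefore the vertices of a convex polygon $P(y)$. The chord of the parabola $z\mapsto z^2$ between abscissas $a$ and $b$ is $z\mapsto(a+b)z-ab$. Hence $P(y)$ is the set of points $(z,e)$ satisfying
$$e\ge\frac{2s}{B}z-\frac{s^2}{B^2}\qquad(0<s<B,\ s\text{ even}),$$
$$e\ge\frac{2s}{B}z-\frac{s^2-1+2y}{B^2}\qquad(0<s<B,\ s\text{ odd}),$$
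$$e\le z-\frac yB.$$
The inequality with index $s$ is the edge from $p_{s-1}(y)$ to $p_s(y)$. The last one is the edge from $p_0(y)$ to $p_{B-1}(y)$. All of them are affine in $(y,z,e)$ jointly.

Put $z_0=1/2$. Let $X$ consist of the points $(z_1,e_1,\dots,z_q,e_q)$ for which each triple $(z_{t-1},z_t,e_t)$ satisfies these inequalities. By induction, $z_t\in(0,1)$ and $(z_t,e_t)\in P(z_{t-1})$ for all $t$. Define $x^w$ by the recursion $(z_t,e_t)=p_{w_t}(z_{t-1})$. Then $x^w\in X$.

Given $x\in X$, write $(z_t,e_t)=\sum_s\lambda_{t,s}\,p_s(z_{t-1})$ for probability vectors $\lambda_t$. Draw the letters $w_t\sim\lambda_t$ independently. Each $p_s$ is affine, and the first $t-1$ coordinate pairs of $x^w$ are independent of $w_t$. Induction on $t$ therefore gives $\mathbb E[x^w]=x$. This proves (1).

Making the two edges at the vertex $p_s(z_{t-1})$ tight is equivalent to $(z_t,e_t)=p_s(z_{t-1})$. This equation holds at every $x^w$ with $w_t=s$. Whenever it holds at $x$, we can take $\lambda_t$ to be the point mass at $s$. This proves (2).

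Finally, let
$$Z(x)=z_q,\qquad Y(x)=\frac{B^{-2q}}4+\sum_{t=1}^qB^{-2(q-t)}e_t.$$
At $x^w$ we have $z_t^2=e_t+z_{t-1}^2/B^2$, so $Y(x^w)=Z(x^w)^2$. By (1), both maps take values in $[0,1]$ on $X$. The maps $\sigma_s$ are injective with disjoint ranges, so distinct words have distinct values of $Z$. By induction on $t$, the coordinate $z_t$ of $x^w$ has the form $(j+\frac12)B^{-t}$ with $j$ an integer. This proves (3). ∎

**Proof of Theorem 5.3.** We use the following theorem of Chen et al. [2006]: unless ETH fails, there is no computable $f$ and no algorithm that decides in time $f(\kappa)B^{o(\kappa)}$ whether a graph on $B$ vertices has a clique of size $\kappa$.

By adding vertices adjacent to all others, we may raise $\kappa$ to the next square $q^2$ with $q\ge2$. By adding isolated vertices, we may assume that $B$ is even and at least $q^2$. Identify the vertex set with $\Sigma$, and take $X,Z,Y$ from Lemma C.1.

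*Step 1: rows and conflicts.* We have $2q$ rows, each of which holds a word in $\Sigma^q$. Rows $1,\dots,q$ are *left* rows, and the others are *right* rows. For $i\le q$, the positions $(i,t)$ and $(q+i,t)$ are *twins*.

A *conflict* consists of a position $(i,t)$ in a left row with a letter $s$, and a position $(j,t')$ in a right row with a letter $s'$, such that one of the following holds:

- the positions are twins and $s\ne s'$;
- the positions are not twins and $ss'$ is not an edge of the graph (this includes $s=s'$).

A tuple of $2q$ words contains no conflict exactly when the right rows repeat the left rows and the left rows list a clique of size $q^2$. There are at most $q^4B^2$ conflicts.

*Step 2: the game.* Each row $i$ has three states $\rho_i,\zeta_i,\eta_i$. The left rows share a further bank of $2q$ states, and the right rows share another. There is one more state $\omega$. Thus $d=10q+1$.

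For $x\in X$, let $g_i(x)\in\mathbb R_+^\Theta$ have entries $1$, $Z(x)$ and $Y(x)$ at $\rho_i$, $\zeta_i$ and $\eta_i$, equal $x$ on the bank of row $i$, and vanish elsewhere. The map $g_i$ is affine. Writing $|\nu|$ for total mass, we have $|g_i(x)|\le2q+3$. Set
$$\tau=\frac1{4q^2+6q+2},\qquad\varepsilon=\frac{\tau B^{-2q}}4,$$
and let $\mathbf 1_\omega$ be the unit vector at $\omega$. Define the cones
$$C_{\{i\}}=\{\alpha\, g_i(x):\ \alpha\ge0,\ x\in X\},$$
$$C_{\{i,j\}}=\{\alpha\,(g_i(x)+g_j(x')+\varepsilon\mathbf 1_\omega):\ \alpha\ge0,\ x,x'\in X\}\qquad(i\text{ left},\ j\text{ right}),$$
$$C_0=\{\nu\ge0:\ \nu(\rho_1)=\dots=\nu(\rho_{2q}),\ \ \nu(\omega)=\varepsilon\,\nu(\rho_1)\}.$$
Each is defined by polynomially many homogeneous inequalities. For the first two kinds, $\alpha$ is the entry at $\rho_i$, the banks display $\alpha x$ and $\alpha x'$, and all other entries are linear functions of these. It then suffices to homogenize the inequalities of the bounded polytope $X$.

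We apply Lemma B.1 to the sets $Q_I=C_I\cap\Delta$ and $Q_0=C_0\cap\Delta$. Take $\gamma=1/(8q+14)$, $\ell_0=0$, and
$$\ell_I\cdot\mu=\frac1{|I|}\sum_{i\in I}\mu(\rho_i)-\sum_{i\notin I}\mu(\rho_i)-\gamma.$$
On $Q_I$ the coefficient $\alpha$ is at least $1/(4q+7)=2\gamma$. There $\ell_I\cdot\mu=\alpha-\gamma\ge\gamma$, while $\ell_{I'}\cdot\mu\le\alpha/2-\gamma$ for every other set $I'$. On $Q_0$ we have $\ell_I\cdot\mu\le-\gamma$, because $2q\ge4$. So the hypothesis of the lemma holds.

We obtain a game with the following actions.

- For each row $i$, a *row action* with region $Q_{\{i\}}$ and sender payoff $1$.
- For each conflict, a *conflict action* with sender payoff $1$. Its region is the face of $Q_{\{i,j\}}$ on which $x\in X_{t,s}$ and $x'\in X_{t',s'}$. It exists by Lemma B.1(2) and Lemma C.1(2).
- The middle action, with region $Q_0$ and sender payoff $1-\tau$.
- The actions $\ell_{\{i,j\}}$ and all guards, with sender payoff $0$.

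The game is constructed in time polynomial in $B$. We call the sender's expected shortfall from $1$ his *loss*.

*Step 3: if there is no clique, there is no gap.* Fix a prior $\mu\in Q_0$ whose default is the middle action, and any obedient outcome at $\mu$. Write
$$\mu=\nu^++\nu^m+\nu^-,$$
where the three terms are the parts assigned to actions of payoff $1$, $1-\tau$ and $0$. Put $\beta=|\nu^-|$. The loss is $\tau|\nu^m|+\beta$. We construct an ex-post IR outcome whose loss is no larger.

By obedience, $\nu^m\in C_0$. Obedience, the convexity of $X$ and the affinity of the $g_i$ also give
$$\nu^+=\sum_{i=1}^{2q}\alpha_i\,g_i(x_i)+b\,\mathbf 1_\omega$$
for some $\alpha_i,b\ge0$ and $x_i\in X$.

The vector $\mu-\nu^m=\nu^++\nu^-$ is nonnegative and satisfies the equations defining $C_0$. Let $\bar\alpha$ be its common entry at the states $\rho_i$, so that its entry at $\omega$ is $\varepsilon\bar\alpha$. Since $\bar\alpha=\alpha_i+\nu^-(\rho_i)$, we have $\bar\alpha-\beta\le\alpha_i\le\bar\alpha$ for all $i$. Let $\alpha=\min_i\alpha_i$ and define
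$$\nu'=\alpha\Big(\sum_ig_i(x_i)+\varepsilon\mathbf 1_\omega\Big),\qquad\nu''=\mu-\nu^m-\nu'.$$
Away from $\omega$, the vector $\nu''$ equals $\nu^-+\sum_i(\alpha_i-\alpha)g_i(x_i)$. At $\omega$ it equals $\varepsilon(\bar\alpha-\alpha)$. So $\nu''\ge0$, and since $\nu'\in C_0$, it follows that $\nu''\in C_0$. Moreover,
$$|\nu''|\le\beta+2q(2q+3)\beta+\varepsilon\beta\le\beta/\tau.$$

By Lemma C.1(1), $\nu'$ is a nonnegative combination of vectors of the form $\sum_ig_i(x^{w^i})+\varepsilon\mathbf 1_\omega$, where $(w^1,\dots,w^{2q})$ is a tuple of words. As there is no clique, each such tuple contains a conflict, say in rows $i$ and $j$. Assign the part $g_i(x^{w^i})+g_j(x^{w^j})+\varepsilon\mathbf 1_\omega$ to that conflict action, and assign each remaining summand to its row action. Finally, assign $\nu^m+\nu''$ to the middle action.

The resulting outcome is obedient, has marginal $\mu$, and uses no action of payoff $0$. Its loss is $\tau(|\nu^m|+|\nu''|)\le\tau|\nu^m|+\beta$. Hence $W(\mu)=V(\mu)$, and the game has no gap.

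*Step 4: if there is a clique, there is a gap.* Let $(w^1,\dots,w^{2q})$ be a tuple with no conflict, and put
$$\mu^*=\sum_ig_i(x^{w^i})+\varepsilon\mathbf 1_\omega\in C_0.$$
The prior is $\mu^*/|\mu^*|$, and below we multiply all masses and losses by $|\mu^*|$. Every entry $\mu^*(\rho_i)$ is positive, so no row or conflict action is a best response at the prior. The default is therefore the middle action.

Without the constraint, the sender can assign each $g_i(x^{w^i})$ to its row action and reveal $\omega$. His loss is then at most $\varepsilon$.

Now take any ex-post IR outcome. It splits $\mu^*$ into row parts, conflict parts and a middle part $\nu^m\in C_0$. Let $c$ be the sum of the coefficients $\alpha$ of the conflict parts. Comparing entries at $\omega$ gives $\varepsilon=\varepsilon c+\varepsilon\nu^m(\rho_1)$, so $c\ge1-|\nu^m|$.

Let $z_i^*=Z(x^{w^i})$, and define the linear functional
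$$\Psi(\nu)=\sum_{i=1}^{2q}\Big(\nu(\eta_i)-2z_i^*\,\nu(\zeta_i)+(z_i^*)^2\,\nu(\rho_i)\Big).$$
By Lemma C.1(3), $\Psi(g_i(x^w))=(Z(x^w)-z_i^*)^2$. This is zero for $w=w^i$ and at least $B^{-2q}$ for every other word. We draw three conclusions.

- $\Psi(\mu^*)=0$, and $\Psi\ge0$ on every row part.
- On a conflict part with coefficient $\alpha$, we have $\Psi\ge\alpha B^{-2q}$. Indeed, our tuple does not contain that conflict. So in one of its two rows, the conflict prescribes a letter different from ours, and every word spanning the corresponding face differs from our word in that row.
- $\Psi(\nu^m)\ge-2|\nu^m|$, since $\nu^m\ge0$ and $z_i^*\in[0,1]$.

Summing over the parts gives
$$0\ge(1-|\nu^m|)B^{-2q}-2|\nu^m|,$$
so $|\nu^m|\ge B^{-2q}/3$. Every ex-post IR outcome therefore has loss at least $\tau B^{-2q}/3>\varepsilon$, and the game has a gap.

*Step 5: running time.* The game has a gap if and only if the graph has a clique of size $q^2$. It has $d=10q+1$ states, so $d^2=O(\kappa)$, and its length is $N=B^{O(1)}$. An algorithm running in time $f(d)N^{o(d^2)}$ would decide the clique problem in time $f'(\kappa)B^{o(\kappa)}$ for a computable $f'$. This contradicts ETH. ∎
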